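# The Pass Complexity of Fractional Set Cover in Random-Order Edge Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unweighted Set Cover with $n$ elements and $m$ sets, where $n\le m\le\mathrm{poly}(n)$. The element–set pairs are streamed in a uniformly random order, the same in every pass. For every fixed $\varepsilon>0$, we show how to find a $(1+\varepsilon)$-approximate fractional cover in $O((\log\log n)^2)$ passes and $\widetilde O(m+n)$ space. In adversarial order this task takes $\Theta(\log n/\log\log n)$ passes, and to our knowledge no better bound was known for random order. We also prove that $\Omega((\log\log n)^2)$ passes are necessary in this space, even to estimate the optimum within a polylogarithmic factor. Both bounds come from a connection between multiplicative weights update and lossy population recovery.

**Keywords and phrases** Streaming Algorithms, Random Order, Fractional Set Cover, Multiplicative Weight Update, Population Recovery

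## 1 Introduction

An instance of Set Cover is a universe $\mathcal U$ of $n$ elements and a family $\mathcal F$ of $m$ sets with union $\mathcal U$. The task is to cover $\mathcal U$ with as few of the sets as possible. Its fractional relaxation asks for a vector $\mathbf x\ge\mathbf 0$ of least $\ell_1$ norm with $\mathbf A\mathbf x\ge\mathbf 1$, where $\mathbf A$ is the element–set incidence matrix. In the *edge arrival* model, an algorithm makes sequential passes over the pairs $(e,S)$ with $e\in S$, called edges. There can be $mn$ edges, and one would like to use only $\widetilde O(m+n)$ memory.

For worst-case streams, the number of passes needed is known. Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee [18] obtained a $(1+\varepsilon)$-approximate fractional cover in $p$ passes and $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ space. Their algorithm executes several rounds of multiplicative weights update (MWU) in each pass. For constant $\varepsilon$ and near-linear space, it takes $O(\log n/\log\log n)$ passes. A recent lower bound of Assadi and Sundaresan [3] implies that this is optimal, even for polylogarithmic approximation.

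That lower bound chooses the order of the stream as well as the set system. It is natural to ask how much of the difficulty remains when the set system is arbitrary but its edges are shuffled. The benefit of shuffling is not obvious. An element may be covered through a single edge, and a short portion of the stream will almost surely miss that edge. Thus it appears that after choosing some sets, an algorithm must wait a whole pass to learn what is left to cover.

### 1.1 Our Results

We show that random order reduces the number of passes exponentially, and we determine the new number up to a constant factor.

In a *random-order edge stream*, each edge appears exactly once. The order is a uniformly random permutation, drawn once and repeated in every pass. Probabilities are over this permutation and the coins of the algorithm. We write $k$ for the fractional optimum, and "w.h.p." means with probability $1-1/\mathrm{poly}(mn)$.

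▶ **Theorem 1.1.** *For every $0<\varepsilon\le1/2$, there is an algorithm for random-order edge streams that w.h.p. returns a fractional set cover of value at most $(1+\varepsilon)k$. It makes*
$$O\Big(\frac1\varepsilon\cdot\log\log n\cdot\log\frac{\log mn}{\varepsilon}\Big)$$
*passes, uses $(m+n)\cdot\mathrm{poly}(\varepsilon^{-1}\log mn)$ bits, and runs in time $\mathrm{poly}(m,n,1/\varepsilon)$. Within the same bounds, one can find an integral cover of size at most $(1+\varepsilon)(1+\ln n)k$.*

▶ **Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all large $n$, all $m\ge n$ and all $s$ with $\log_2m\le s\le n^c$. Suppose that an algorithm for random-order edge streams uses $ms$ bits and, on every instance, estimates the fractional optimum within a factor $s$ with probability at least $2/3$. Then it makes*
$$\Omega\Big(\log^2\frac{\log n}{\log s}\Big)$$
*passes. The same holds for the integral optimum.*

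Consequently, for $n\le m\le\mathrm{poly}(n)$ and $\widetilde O(m+n)$ space, the pass complexity is $\Theta((\log\log n)^2)$. For fractional covers this holds at every ratio from a fixed $1+\varepsilon$ up to $\mathrm{polylog}(n)$. For integral covers it holds at every ratio from $(1+\varepsilon)(1+\ln n)$ up to $\mathrm{polylog}(n)$. We do not claim that the dependence on $\varepsilon$ is optimal, and we have not optimized the large polylogarithmic factor in the space.

### 1.2 Related work

**Set Cover Problem.** Streaming Set Cover was introduced in [23]. The trade-offs for $\widetilde O(n)$ space are due to [14, 9]. Algorithms with logarithmic approximation and $o(mn)$ space were developed in [12, 17, 5, 18], and lower bounds in [2, 1, 3]. The bound of [3] is $\widetilde\Omega(mn^{1/p})$ space for a polylogarithmic approximation in $p\ll\log n/\log\log n$ passes. It also applies to the fractional optimum, because the integrality gap is at most $1+\ln n$.

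**Random-order streams.** The closest work in our model is by Khanna, Konrad and Alexandru [19]. They showed that random edge order reduces the space of one-pass $\widetilde O(\sqrt n)$-approximation. Gupta, Kehne and Levin [16] studied online Set Cover with randomly ordered elements, each arriving with all of its edges. Random order also saves passes for submodular maximization [6] and for selection, where $\Theta(\log\log n)$ passes are necessary and sufficient in polylogarithmic space [15, 8].

**Population recovery.** In lossy population recovery [13], one estimates the probability of the all-zero string from samples whose coordinates survive with probability $\mu$. Moitra and Saks [21] gave a polynomial bound for every fixed $\mu$. The sample complexity for error $\delta$ is $\delta^{-\Theta(1/\mu)}$, as shown by Polyanskiy, Suresh and Wu [22] and by De, O'Donnell and Servedio [11]. Our Lemmas 3.1 and 4.1 are versions of these upper and lower bounds, and they use the same complex-analytic method. We prove them in the forms we need.

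### 1.3 Our Techniques

**Multiplicative Weight Update.** Every element has a weight that grows with time and falls with its coverage. We raise $x_S$ whenever the total weight in $S$ reaches one, using a multiplicative rule in the style of [20, 24, 4]. From [18] we take the goal of executing many rounds per pass, the removal of frequent elements, and a union bound over discretized solutions.

**Step 1: estimating weights in the middle of a pass.** If $x_S$ was raised a $\mu$ fraction of a pass ago, we have since seen a $\mu$-sample of the edges of $S$. This does not determine individual weights. However, the algorithm only needs sums of weights, and population recovery gives signed estimators for these sums. Suppose that logarithms of weights move at rate $\eta$ per pass. We group past updates by age, on a dyadic scale, and estimate older groups more accurately. Each of the $O(\log\eta)$ groups then costs a factor of roughly $\exp(O(\eta))$ in variance.

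**Step 2: a separate rate for each element.** An element of weight $\mathrm e^{-\Lambda}$ can tolerate a variance factor $\mathrm e^{\Omega(\Lambda)}$. It can therefore move at a rate of about $\Lambda/\log\Lambda$. We slow elements down as they become heavy, and store the edges of the heaviest ones. This suggests a total of
$$\int_1^{\log n}\frac{\log\Lambda}{\Lambda}\,d\Lambda=\Theta((\log\log n)^2)$$
passes. Since the order never changes, we use the arrival times of each element's edges for only one step.

**Lower bound.** As in [9, 3], the hard instance contains a hidden chain of levels, each covering most of what the previous ones missed. As in [3], each set contains many sparse candidates, so that candidates outnumber the bits of memory. The new ingredient is a joint distribution under which each level looks independent of partial observations of its predecessors. The waiting times that this forces add up to the same integral.

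## 2 MWU Framework with Element-Dependent Rates

This section describes the algorithm and analyzes it assuming that certain sums are estimated accurately. Section 3 supplies the estimates.

We prove a ratio of $1+O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Assume that $m,n\ge3$ and that $1/\varepsilon$ is an integer with $100\le1/\varepsilon\le mn$. If $1/\varepsilon>mn$, the entire input fits in the allowed memory. We write $\mathbf A_e$ for the row of element $e$.

**Covering the common elements.** We run one copy of the algorithm for each power of two $\ell\le2n$, and analyze the copy with $k\le\ell<2k$. Following [18], an element is *common* if it lies in at least $m/(\varepsilon\ell)$ sets, and *rare* otherwise. The vector $\mathbf x^{\mathsf{cmn}}$ with all entries $\varepsilon\ell/m$ covers the common elements at cost at most $2\varepsilon k$. From now on we consider only rare elements.

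### 2.1 The algorithm

Let $L=\lceil\ln mn\rceil$. Let $T$ be the least power of two above $C(L/\varepsilon)^4$, for a large constant $C$, and put $K=100\ln T$. Let $h\ge0$ be the least integer with $2^hK\ge\ln n$. Define
$$\bar\eta=2^h,\qquad H=5K(h+2),\qquad P=\lceil3H/\varepsilon\rceil,\qquad\beta=\frac{\varepsilon}{5L},\qquad\rho=\frac1{T^2}.$$
These choices give
$$\bar\eta\le L,\qquad\mathrm e^{-4K\bar\eta}\le\frac1{nT},\qquad T\ge\frac{50PL^3}{\varepsilon^2}.\tag{1}$$

The algorithm (Figure 1) has $P$ phases of $T$ steps each. Every element $e$ has a *rate* $\eta_e\in\{1,2,4,\dots,\bar\eta\}$ and a *lag* $u_e$. It is in one of three states.

- A *live* element contributes to the estimates through sampling.
- A *spent* element has already been sampled and is ignored.
- A *stored* element has all of its edges in memory.

Every element also has an independent *alarm*, drawn at the start. If the alarm has not yet rung, it rings in the next step with probability $\rho$.

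Within a phase, $\mathbf x^q$ is the vector accumulated before step $q$. At that moment spent elements have weight zero, and every other element has weight
$$w_e^q=\exp\big(\eta_e(u_e-4K+q/T-\mathbf A_e\mathbf x^q)\big).$$
We write $w^q(S)=\sum_{e\in S}w^q_e$.

```
randomOrderCover(ℓ, ε):
  In one pass, find and discard the common elements
  y ← 0;  make every element live, with η_e ← η̄ and u_e ← 0
  for phase i = 1, ..., P do
    ▷ First pass
    x⁰ ← 0
    for step q = 0, ..., T−1 do
      compute an estimate ŵ^q(S) of w^q(S) for every S    ▷ Section 3
      x^{q+1} ← x^q
      for each S with ŵ^q(S) ≥ 1 do
        raise x_S^{q+1} by min{1/T, β(x_S^q + 1/m)}
      live elements whose alarm rings in this step become spent
    ▷ Second pass: compute A_e x^T exactly for every e
    y ← y + x^T;  u_e ← u_e + 1 − A_e x^T for every e
    for each live e with u_e > 3K do
      if η_e > 1 then η_e ← η_e/2 and u_e ← 0, else store(e)
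    for each spent e with i − A_e y > 2H do store(e)
    ▷ Third pass: read the edges of the newly stored elements
  return x^cmn + y/((1−ε)P)

store(e):  mark e as stored;  η_e ← η̄;  u_e ← 0
```

**Figure 1** The algorithm for one guess $\ell$.

We record three consequences of these rules. First, at the start of every phase,
$$w_e^0\le\mathrm e^{-K\eta_e}\quad\text{for each live }e.\tag{2}$$
Second, halving a rate $\eta$ replaces a weight above $\mathrm e^{-K\eta}$ by $\mathrm e^{-2K\eta}$, so it decreases both $w_e$ and $w_e/\eta_e$. Third, by (1), the initial weights sum to at most $1/T$, and all calls to **store** together add at most $1/T$ of weight.

### 2.2 Analysis with accurate estimates

Call an estimate *accurate* if $|\hat w^q(S)-w^q(S)|\le\varepsilon$.

▶ **Lemma 2.1.** *As long as all previous estimates are accurate, every set has weight at most $1+3\varepsilon$, and the total weight is at most $(1+3\varepsilon)k$.*

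**Proof.** Fix $S$. Go back to the last step in which $S$ was not raised, or to the start of the run if there is no such step. The weight of $S$ was then less than $1+\varepsilon$.

A step that raises $x_S$ by $1/T$ increases no weight in $S$. Any other step multiplies weights by at most $\mathrm e^{\bar\eta/T}$. A raise smaller than $1/T$ multiplies $x_S+1/m$ by $1+\beta$. Since $x_S\le1$, there are at most $\ln(m+1)/\ln(1+\beta)\le4L/\beta$ such raises per phase. Between phases, only **store** adds weight. By (1), the weight of $S$ is therefore at most
$$(1+\varepsilon+1/T)\exp\big(\bar\eta(1+4PL/\beta)/T\big)\le(1+2\varepsilon)\mathrm e^{\varepsilon/2}\le1+3\varepsilon.$$
For an optimal cover $\mathbf x^*$, we then have $\sum_ew_e\le\sum_Sx^*_Sw(S)\le(1+3\varepsilon)k$. ◀

▶ **Lemma 2.2.** *If all estimates are accurate, then $\|\mathbf y\|_1\le(1+10\varepsilon)kP$.*

**Proof.** We use the potential $\Phi=\sum_ew_e/\eta_e$. Consider a step $q$, and let $\boldsymbol\Delta=\mathbf x^{q+1}-\mathbf x^q$ and $v_e=\eta_e\mathbf A_e\boldsymbol\Delta$.

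Call $e$ *saturated* if $\eta_e\mathbf A_e\mathbf x^q>4L$. Since $w_e^0\le2$, a saturated element has weight at most $2\mathrm e^{-3L}$. Hence saturated elements have total weight at most $\varepsilon$, and each raised set contains unsaturated weight at least $1-2\varepsilon$.

For unsaturated $e$, we have $v_e\le\beta\eta_e(\mathbf A_e\mathbf x^q+1)\le\varepsilon$, and so $1-\mathrm e^{-v_e}\ge(1-\varepsilon)v_e$. For every $e$,
$$\mathrm e^{\eta_e/T-v_e}-1\le(1+\varepsilon)\eta_e/T-(1-\mathrm e^{-v_e}).$$
Spending elements only lowers $\Phi$. Thus the step increases $\Phi$ by at most
$$(1+\varepsilon)(1+3\varepsilon)k/T-(1-\varepsilon)(1-2\varepsilon)\|\boldsymbol\Delta\|_1.$$
The initial potential and all increases between phases total at most $2/T$. Summing over the steps and using $\Phi\ge0$ gives $(1-3\varepsilon)\|\mathbf y\|_1\le(1+5\varepsilon)kP+2/T$, which implies the claim. ◀

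▶ **Lemma 2.3.** *Suppose that all estimates are accurate. After phase $i$, every element that has never been spent satisfies $\mathbf A_e\mathbf y\ge i-H$, and every element satisfies $\mathbf A_e\mathbf y\ge i-3H$.*

**Proof.** The deficit $i-\mathbf A_e\mathbf y$ is the current lag plus the lags erased by resets. It grows by at most one per phase. A live element accumulates lag at most $3K+1$ at each of its $h+1$ possible rates. A stored element has weight at most $2$ by Lemma 2.1, so its lag is at most $4K+1$. The first claim follows because $(h+1)(3K+1)+4K+1\le H$.

A spent element either keeps a deficit of at most $2H$, or is stored with a deficit of at most $2H+1$. In the latter case, its deficit stays at most $2H+4K+2\le3H$. ◀

### 2.3 Few elements are stored

The algorithm makes no effort to cover spent elements. They are nevertheless mostly covered, by a sampling argument of the kind used in [10, 18]. Let $\mathcal N$ be the set of elements whose alarm does not ring during the run. Each element belongs to $\mathcal N$ independently, with probability at least $1-PT\rho\ge1/2$. The following lemma is proved in Section A.1.

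▶ **Lemma 2.4.** *W.h.p., the following holds for all $i\in[P]$ and all $\mathbf y\ge\mathbf 0$ with $\|\mathbf y\|_1\le2kP$. If $\mathbf A_e\mathbf y\ge i-H$ for every $e\in\mathcal N$, then only $O(kP^2L^2)$ elements have $\mathbf A_e\mathbf y<i-2H$.*

▶ **Lemma 2.5.** *If all estimates are accurate and the event of Lemma 2.4 holds, then at most $m\cdot\mathrm{poly}(T)$ edges are stored.*

**Proof.** A live element that becomes stored had weight above $\mathrm e^{-K}=T^{-100}$. By Lemma 2.1, there are at most $2kT^{100}$ such elements per phase. By Lemmas 2.2–2.4, only $O(kP^2L^2)$ spent elements are stored per phase. Each stored element is rare, so it has fewer than $m/(\varepsilon k)$ edges. ◀

## 3 Population Recovery and its Application to Estimating Weights

We now compute all $T$ rounds of estimates of a phase in a single pass. The basic tool tests whether an integer is zero from a thinned copy of it. Its proof is in Section A.2.

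▶ **Lemma 3.1** (cf. [22, 11]). *For $0<\mu\le1/3$ and $0<\delta<1$, there is a function $f:\mathbb Z_{\ge0}\to\mathbb R$ with $|f|\le\delta^{-1/\mu}$ such that, for every integer $d\ge0$,*
$$\big|\mathbf E f(\mathrm{Bin}(d,\mu))-\mathbf 1[d=0]\big|\le\delta.$$

### 3.1 The estimator

**Slicing the stream.** We cut the stream into $2T$ consecutive *slices*. Their lengths are drawn once, during the initial pass, from the uniform multinomial distribution. Because the order is random, the slice numbers of the edges are independent and uniform. Step $q$ of each phase reads two slices: *counting slice* $q$, and then *testing slice* $q$.

**Grouping updates by age.** Consider a live element $e$ whose alarm is set for step $q$ of the current phase. Write $\eta=\eta_e$ and $g=T/\eta$. Partition the indices $r\in\{1,\dots,q\}$ into blocks
$$B_0=\{r:q-r<g\},\qquad B_b=\{r:2^{b-1}g\le q-r<2^bg\}\quad(1\le b\le\log_2\eta).$$
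Empty blocks are omitted throughout. Define
$$a_{S,r}=\mathrm e^{-\eta x_S^{r-1}}-\mathrm e^{-\eta x_S^r},\qquad a_S(B_b)=\sum_{r\in B_b}a_{S,r}.$$
These numbers satisfy $0\le a_{S,r}\le1/g$ and $\sum_ra_{S,r}\le1$.

**Counting.** The element keeps a counter $c_b$ for each block. When an edge $(e,S)$ arrives in counting slice $r\le q$, we use a fresh coin to increment at most one counter:

- if $r\in B_0$, we increment $c_0$ with probability $g\,a_{S,r}/4$;
- for each $b\ge1$ with $q-r<2^{b-1}g$, we increment $c_b$ with probability $a_S(B_b)/2$.

These probabilities sum to at most $3/4$. They depend only on $\mathbf x^0,\dots,\mathbf x^r$, which are already known. Averaged over its slice number, the edge increments $c_b$ with probability exactly
$$\mu_b\,a_S(B_b),\qquad\text{where }\mu_b=\frac{2^b}{8\eta}\le\frac18.\tag{3}$$

**Testing.** Let $f_b$ be the function of Lemma 3.1 for $\mu_b$ and $\delta_b=T^{-2}\exp(-2^b)$. When an edge $(e,S)$ arrives in testing slice $q$, we add
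$$\frac{2T}{\rho}\;w_e^0\,\exp\big(\eta(q/T-x_S^q)\big)\prod_bf_b(c_b)\tag{4}$$
to $\hat w^q(S)$. We also add the exact weights of the stored elements of $S$.

### 3.2 Accuracy of the estimates

▶ **Lemma 3.2.** *W.h.p., all estimates are accurate.*

**Proof.** Fix a phase, a step $q$ and a set $S$. Condition on the alarms that rang before this step, and on the slice numbers and coins of the corresponding elements. This information determines all decisions made so far. Indeed, the other information used by those decisions (frequencies, exact coverages and stored edges) does not depend on the order.

Under this conditioning, the live elements are independent. Each rings now with probability $\rho$, and its edges have independent uniform slice numbers. Assume that all earlier estimates were accurate, so that $w^{q'}(S)\le2$ for all $q'\le q$. For a live $e\in S$, let $Z_e$ be its contribution to $\hat w^q(S)$.

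*Bias.* With probability $\rho/(2T)$, the alarm of $e$ rings now and $(e,S)$ lies in testing slice $q$. Condition on this event. The counters of $e$ then depend only on its other edges.

By (3), their joint law can be generated as follows. Each set $S'\ni e$ other than $S$ independently chooses an index $r$ with probability $a_{S',r}$, or chooses nothing. If $d_b$ sets choose an index in $B_b$, then $c_b\sim\mathrm{Bin}(d_b,\mu_b)$, independently over $b$.

Put $\chi_b=\mathbf 1[d_b=0]$ and $\varphi_b=\mathbf E[f_b(c_b)\mid d_b]$, so that $|\varphi_b-\chi_b|\le\delta_b$. Since $\prod_b(1+\delta_b)\le2$, telescoping gives
$$\Big|\prod_b\varphi_b-\prod_b\chi_b\Big|\le2\sum_b\delta_b\prod_{b'>b}\chi_{b'}.$$
Let $q_b=\min B_b-1$. With sums over $S'\ni e$, $S'\ne S$, we have
$$\mathbf E\prod_b\chi_b=\exp\Big(-\eta\sum_{S'}x^q_{S'}\Big),\qquad\mathbf E\prod_{b'>b}\chi_{b'}=\exp\Big(-\eta\sum_{S'}x^{q_b}_{S'}\Big).$$
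Also $x_S^q\ge x_S^{q_b}$ and $\eta(q-q_b)/T\le2^b$. Substituting in (4),
$$|\mathbf EZ_e-w_e^q|\le2\sum_b\delta_b\exp(2^b)\,w_e^{q_b}\le\frac2{T^2}\sum_{q'\le q}w_e^{q'},$$
because the indices $q_b$ are distinct. Summed over the live elements of $S$, the bias is at most $4/T$.

*Concentration.* By Lemma 3.1,
$$\ln\prod_b\|f_b\|_\infty\le\sum_{b=0}^{\log_2\eta}\frac{8\eta}{2^b}\,(2\ln T+2^b)\le44\,\eta\ln T.$$
Thus $|Z_e|\le2T^3w_e^0\,\mathrm e^{0.45K\eta}$, and $Z_e$ is nonzero with probability at most $1/(2T^3)$. Using (2) and $\eta\ge1$, we obtain
$$|Z_e|\le2T^{-52},\qquad\mathbf EZ_e^2\le2T^3(w_e^0)^2\,\mathrm e^{0.9K\eta}\le2T^{-7}w_e^0.$$
The total variance is at most $4T^{-7}$. By Bernstein's inequality, $\sum_eZ_e$ is within $1/T$ of its mean except with probability $\exp(-\Omega(T^5))$.

The error is then at most $5/T\le\varepsilon$. A union bound over the $mPT$ choices of a first inaccurate estimate completes the proof. ◀

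### 3.3 Final Step: Proof of Theorem 1.1

Assume the events of Lemmas 2.4 and 3.2. By Lemma 2.3, every rare element ends with $\mathbf A_e\mathbf y\ge P-3H\ge(1-\varepsilon)P$, so the output is feasible. By Lemma 2.2, its value is at most
$$2\varepsilon k+\frac{1+10\varepsilon}{1-\varepsilon}\,k\le(1+14\varepsilon)k.$$
The number of passes is $3P+1=O(\varepsilon^{-1}\log\log n\cdot\log T)$.

The memory holds the vectors $\mathbf x^q$ and $\mathbf y$, the estimates, the data of each element, and the stored edges. By Lemma 2.5, this takes $(m+n)\,\mathrm{poly}(T)$ bits. We abandon any copy that exceeds this budget. The remaining copies know their exact coverages, so we return the cheapest feasible output.

For an integral cover, pick each set with probability $\min\{1,x_S\ln n\}$. In one more pass, add one set for each uncovered element. The expected size is at most $\|\mathbf x\|_1\ln n+1$. By Markov's inequality, the best of $O(L/\varepsilon)$ parallel trials is w.h.p. within a factor $1+\varepsilon$ of this bound.

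**Implementation details.** The vectors $\mathbf x^q$ and the lags are rationals with $\mathrm{poly}(T)$ bits, and are kept exactly. All factors in (4) are bounded by $\mathrm{poly}(n,T)$, since $K\bar\eta\le\max\{K,2\ln n\}$. Hence it suffices to evaluate exponentials, coin probabilities and the functions $f_b$ to inverse-polynomial precision. The gap between $5/T$ and $\varepsilon$ absorbs the resulting error. Section A.2 explains how to evaluate $f_b$ in polynomial time and polylogarithmic space. ◀

## 4 A Matching Lower Bound

This section proves Theorem 1.2. Its notation is independent of Sections 2 and 3. We may assume that $s$ is an integer. Set
$$M=s^2,\quad\kappa=s^4,\quad D=s^5,\quad\xi=s^{-8},\quad J=s^{70},\quad\gamma=s^{-80},$$
$$\theta=200\ln s,\qquad\lambda=\mathrm e^{-2\theta},\qquad N=\lfloor\ln n/(2\theta)\rfloor.$$
Then $\lambda^{-N}\le n<\lambda^{-N-1}$ and $N\le s$. Choosing $c$ small makes $N$ larger than any required constant. Since $N=\Theta(\log n/\log s)$, it suffices to rule out algorithms with $p\le(\ln N)^2/100$ passes.

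We need a signed measure that has mass one at zero but nearly vanishes under thinning. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. The following lemma is proved in Section A.3.

▶ **Lemma 4.1** (cf. [22]). *There is a real polynomial $\nu(z)=\sum_{d=0}^D\nu_dz^d$ with $\nu_0=1$ and $|\nu_d|\le\mathrm e^\theta$ such that, for all $\mu\ge1/M$ and $0\le\mu'\le\min\{\mu,1\}$,*
$$\|\nu(1-\mu'+\mu'z)\|_1\le\exp\big(3\theta-\theta/(2\mu)\big).$$

We also regard $\nu$ as a signed measure on $\{0,\dots,D\}$. The polynomial $\nu(1-\mu'+\mu'z)$ represents its image under the map $d\mapsto\mathrm{Bin}(d,\mu')$.

### 4.1 The hard instances

**Slots and patterns.** Form $\lfloor m/\kappa\rfloor$ disjoint *bundles* of $\kappa$ sets each. For every *level* $i\in[N]$, each bundle has $J$ *slots*. A slot holds one *pattern* per element, which is a subset of $[\kappa]$. A *configuration* specifies the patterns in all slots.

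A configuration defines a random instance as follows. Element $e$ is put in the $u$-th set of a bundle if $u$ belongs to the pattern of $e$ in some slot of that bundle. In addition, each of the $mn$ matrix entries is independently forced to one with probability $\xi$. We call these last random choices the *noise*.

A pattern with *label* $d$ is the set of outcomes of $d$ independent uniform draws from $[\kappa]$. Let $\mathsf U$ be the uniform distribution on $[D]$, let $\delta_0$ be the point mass at zero, and let $Q=(1-\gamma)\delta_0+\gamma\mathsf U$. The contents of a slot are *null* if its patterns are independent, with labels drawn from $Q$.

**The planted labels.** Let $r_i=N-i+2$ and $w_i=\min\{i-1,r_i\}$. Let $\alpha_i=1-\gamma-\lambda$ for $i<N$, and $\alpha_N=1-\gamma$. Starting from $P_0=1$, define measures on $\{0,\dots,D\}^i$ by
$$P_i=P_{i-1}\otimes Q+\alpha_i\lambda^{i-1}\;\delta_0^{\otimes(i-1-w_i)}\otimes\nu^{\otimes w_i}\otimes(\mathsf U-\delta_0).\tag{5}$$

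▶ **Lemma 4.2.** *Each $P_i$ is a probability distribution whose marginal on the first $i-1$ coordinates is $P_{i-1}$. Moreover, $P_i(\mathbf 0)=\lambda^i$ for $i<N$, and $P_N(\mathbf 0)=0$.*

**Proof.** The marginals and the values at $\mathbf 0$ follow directly from (5). For non-negativity, let $\tau=\gamma/(2D)$. We show by induction on $i$ that $P_i(\mathbf d)\ge\lambda^{j-1}\tau^{i-j+1}$ whenever the first nonzero coordinate of $\mathbf d$ is the $j$-th.

If $j=i$, then $P_i(\mathbf d)=\lambda^{i-1}(\gamma+\alpha_i)/D$, which suffices. If $j<i$, the first term of (5) is at least $2\lambda^{j-1}\tau^{i-j+1}$. Since $\mathrm e^{-\theta}\le\tau^2$, the second term has absolute value at most
$$\lambda^{i-1}\mathrm e^{\theta(i-j)}=\lambda^{j-1}\mathrm e^{-\theta(i-j)}\le\lambda^{j-1}\tau^{i-j+1}.$$
This completes the induction. ◀

Draw the following independently:

- a configuration $X$ in which all slots have independent null contents;
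- a uniform slot $g_i$ of each level $i$;
- for each element, a label vector from $P_N$, and then independent patterns with those labels.

Let $Y_i$ be the list of the $i$-th patterns of all elements. Let $X^{[i]}$ be $X$ with the contents of $g_1,\dots,g_i$ replaced by $Y_1,\dots,Y_i$.

▶ **Lemma 4.3.** *The instance defined by $X^{[N]}$ always has an integral cover of size at most $s^5$. With probability $1-o(1)$, the instance defined by $X^{[N-1]}$ is feasible and has fractional optimum greater than $s^7$.*

**Proof.** Since $P_N(\mathbf 0)=0$, the bundles of $g_1,\dots,g_N$ cover every element in the first instance. They contain at most $N\kappa\le s^5$ sets.

For the second instance, let $\mathcal C$ consist of the elements whose first $N-1$ planted labels are zero. Its size is binomial with mean $n\lambda^{N-1}\ge s^{400}$, so $|\mathcal C|\ge s^{399}$ with probability $1-o(1)$. Condition on $g$ and $Y$. A fixed set contains the elements of $\mathcal C$ independently, each with probability at most $\xi+NJ\gamma\le2\xi$.

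By Chernoff and union bounds, with probability $1-o(1)$ no set contains more than $4\xi|\mathcal C|$ of these elements. The fractional optimum is then at least $1/(4\xi)>s^7$. The noise alone makes the instance feasible except with probability $n(1-\xi)^m=o(1)$. ◀

### 4.2 Partial observations hide the next level

We use the usual passage from random-order streams to randomly partitioned communication [7]. Give each matrix entry an independent uniform time in $[0,1]$, and stream the edges in order of time. This order is uniformly random for every instance.

Split $[0,1]$ into $M$ equal intervals, and let one player own the entries in each interval. By a Chernoff bound, with probability $1-o(1)$ the partition is *balanced*: for every element and bundle, each player owns at most $2\kappa/M$ of their $\kappa$ entries. Fix such times, and fix the coins of the algorithm.

The players simulate the algorithm by speaking in cyclic order. There are $R=pM\le s^3$ rounds, and each message is a memory state of $ms$ bits.

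We assign a *release round* $t_i$ to each level. Let $i_0=\lceil N/2\rceil+1$. Put $t_i=1$ for $i\le i_0$, and
$$t_{j+1}=t_j+\Big\lfloor\frac{M\ln r_j}{24\,r_j}\Big\rfloor\qquad(i_0\le j<N).$$
Each of these increments is at least one. For large $N$,
$$t_N\ge\frac M{24}\sum_{r=3}^{\lfloor N/2\rfloor+1}\frac{\ln r}r-N>\frac{M(\ln N)^2}{100}\ge R.\tag{6}$$
Thus the protocol ends before the last level is released.

For $1\le t<t_i$, define a partial view $V_{i,t}$ of $Y_1,\dots,Y_{i-1}$. For each $j<i$, place $Y_j$ in slot $g_j$, and record it only on the entries whose owner speaks in some round of $[t_j,t]\cup\{t\}$.

▶ **Lemma 4.4.** *Let $1\le t<t_i$, and let $Y'$ be independent null contents. Conditioned on $g$, the pairs $(V_{i,t},Y_i)$ and $(V_{i,t},Y')$ are within total variation distance $\mathrm e^{-\theta}$.*

**Proof.** Here $i>i_0$, so $w_i=r_i$. Call this value $r$. Level $j<i$ is observed by at most $t_i-t_j$ players. The function $(\ln x)/x$ decreases for $x\ge3$. Therefore, for every element, the observed fraction of its entries at level $j$ is at most
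$$\mu_j:=\frac{2(t_i-t_j)}M\le\frac{(i-j)\ln(r+1)}{12r}.$$
Note that $\mu_j\ge1/M$.

Fix an element. The difference between its two label distributions is the second term of (5), which is a product measure. An observation of a $\mu'$ fraction of a pattern with label $d$ can be generated from $\mathrm{Bin}(d,\mu')$, the number of draws that land in the observed part. Randomized maps do not increase the $\ell_1$ norm of a signed measure. By Lemma 4.1, the distance for this element is at most
$$\lambda^{i-1}\prod_{j=i-r}^{i-1}\exp\Big(3\theta-\frac\theta{2\mu_j}\Big)\le\lambda^{i-1}\exp\Big(3\theta r-\frac{6\theta r}{\ln(r+1)}\sum_{l=1}^r\frac1l\Big)\le\lambda^{i-1}\mathrm e^{-3\theta r}.$$
The elements are independent, and $n\lambda^{i-1}\le\mathrm e^{2\theta r}$. Summing over the elements proves the lemma. ◀

### 4.3 A random slot has little influence

For a configuration $Z$, let $\Pi_Z$ be the distribution of the transcript, where the only randomness is the noise. The proof of the next lemma is in Section A.4.

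▶ **Lemma 4.5.** *Let $Z$ have independent null contents in the slots of one level, and arbitrary fixed contents elsewhere. Obtain $Z'$ by giving a uniformly random slot of that level fresh null contents. Then $\mathbf E\,\mathrm{TV}(\Pi_Z,\Pi_{Z'})\le s^{-20}$.*

The noise on a player's entries serves as that player's private randomness. Let $\mathsf K_t(\pi_t\mid\pi_{<t},Z)$ be the probability that the speaker of round $t$ sends $\pi_t$, when its noise is conditioned on producing its own earlier messages in $\pi_{<t}$. If no noise is consistent with those messages, use a fixed default message.

The kernel $\mathsf K_t$ depends on $Z$ only through the speaker's entries. Since different players have independent noise,
$$\Pi_Z(\pi_{\le t})=\prod_{t'\le t}\mathsf K_{t'}(\pi_{t'}\mid\pi_{<t'},Z).$$
Say that $Z'$ *undercuts* $Z$ at round $t$ of $\pi$ if
$$\mathsf K_t(\pi_t\mid\pi_{<t},Z')<(1-s^{-5})\,\mathsf K_t(\pi_t\mid\pi_{<t},Z).$$

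▶ **Observation 4.6.** *For $\pi\sim\Pi_Z$, the probability that $Z'$ undercuts $Z$ at a given round is at most $4s^5\,\mathrm{TV}(\Pi_Z,\Pi_{Z'})$.*

Indeed, put $\sigma=s^{-5}/2$. Undercutting requires either $\Pi_{Z'}(\pi_{\le t})<(1-\sigma)\Pi_Z(\pi_{\le t})$ or $\Pi_{Z'}(\pi_{<t})>(1+\sigma)\Pi_Z(\pi_{<t})$. Each event has probability at most $\mathrm{TV}(\Pi_Z,\Pi_{Z'})/\sigma$.

### 4.4 Final Step: Proof of Theorem 1.2

We compare both instances with an *ideal* transcript, which uses each planted level only from its release round onward. Let $\iota(t)=\max\{i:t_i\le t\}$. Given $(X,g,Y)$, draw successively
$$\pi_t\sim\mathsf K_t(\,\cdot\mid\pi_{<t},X^{[\iota(t)]}).$$
Write $\mathcal I$ for this conditional law. Unless stated otherwise, probabilities below refer to the ideal experiment.

For $t<t_i$, let $\mathcal B_{i,t}$ be the event that $X^{[i]}$ undercuts $X^{[i-1]}$ at round $t$. Let $\mathcal G_i$ be the event that no $\mathcal B_{j,t}$ with $j\le i$ occurs. On $\mathcal G_i$, we can multiply the kernel inequalities over levels and rounds. Since $NR\le s^4$, this gives
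$$\Pi_{X^{[i]}}(\pi_{\le t})\ge(1-1/s)\,\mathcal I(\pi_{\le t})\qquad\text{whenever }\iota(t)\le i.\tag{7}$$

We claim that $\Pr[\mathcal G_{i-1}\cap\mathcal B_{i,t}]\le2s^{-6}$. Consider giving a uniform level-$i$ slot of $X^{[i-1]}$ fresh null contents. Let $\psi=\psi(X^{[i-1]},\pi_{\le t})$ be the probability that the result undercuts $X^{[i-1]}$ at round $t$. We separate two cases.

*The case $\psi>s^{-6}$.* If the transcript were drawn from $\Pi_{X^{[i-1]}}$, Lemma 4.5 and Observation 4.6 would give $\mathbf E\psi\le4s^{-15}$. Since $\iota(t)\le i-1$, inequality (7) applies on $\mathcal G_{i-1}$. Together with Markov's inequality, it gives
$$\Pr[\mathcal G_{i-1}\text{ and }\psi>s^{-6}]\le8s^{-9}.$$

*The case $\psi\le s^{-6}$.* The ideal prefix $\pi_{\le t}$ can be generated from $X$, $g_{<i}$, $V_{i,t}$ and independent coins, because each kernel reads only its speaker's entries. These data also determine $\psi$. Together with $(g_i,Y_i)$, they determine whether $\mathcal B_{i,t}$ occurs.

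By Lemma 4.4, replacing $Y_i$ by independent null contents changes the probability of any such event by at most $\mathrm e^{-\theta}$. After the replacement, $(g_i,Y_i)$ is independent of $(X,g_{<i},V_{i,t},\pi_{\le t})$. The conditional probability of $\mathcal B_{i,t}$ is then exactly $\psi$. Hence
$$\Pr[\mathcal B_{i,t}\text{ and }\psi\le s^{-6}]\le s^{-6}+\mathrm e^{-\theta}.$$

The two cases prove the claim. A union bound over the at most $s^4$ pairs $(i,t)$ gives $\Pr[\mathcal G_N]\ge1-2s^{-2}$.

By (6), $\iota(R)\le N-1$. So on $\mathcal G_N$, inequality (7) applies to the full transcript for both $i=N-1$ and $i=N$. Both real transcript distributions are therefore within total variation distance $1/s+2/s^2$ of the ideal one.

This holds for all balanced times and all coins, so the algorithm distinguishes the two instances with advantage $o(1)$. On the other hand, by Lemma 4.3, comparing its estimate with $s^6$ distinguishes them with advantage $1/3-o(1)$. This contradiction proves the theorem. ◀

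## A Omitted Proofs

### A.1 Proof of Lemma 2.4

**Proof.** We may assume $i>2H$. Put $\tau=i-3H/2$ and $\delta=1/(10PL)$. Given $\mathbf y$, round each coordinate independently and without bias to an adjacent multiple of $\delta$. Call the result $\mathbf y'$.

For an element with $|\mathbf A_e\mathbf y-\tau|\ge1$, a Chernoff bound shows that rounding moves its coverage to the other side of $\tau$ with probability at most $\exp(-1/(3\delta P))\le1/(4n)$. By Markov's inequality, $\|\mathbf y'\|_1\le4kP$ with probability at least $1/2$. Hence some $\mathbf y'$ satisfies this norm bound and keeps all such elements on their original side. Under the hypothesis of the lemma, the set $\{e:\mathbf A_e\mathbf y'<\tau\}$ avoids $\mathcal N$ and contains every element with $\mathbf A_e\mathbf y<i-2H$.

There are at most $P(m+1)^{4kP/\delta}=\exp(O(kP^2L^2))$ sets of this form, and this family does not depend on $\mathcal N$. A fixed set of size $z$ avoids $\mathcal N$ with probability at most $2^{-z}$. A union bound finishes the proof. ◀

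### A.2 Proof of Lemma 3.1

For $\theta>0$, let
$$F_\theta(z)=\exp\Big(-\frac{2\theta z}{1-z}\Big).$$
For $0<\mu\le1$, let $\Gamma_\mu$ be the circle $z=1-\mu+\mu\zeta$, $|\zeta|=1$. For $|\zeta|\le1$ and $\zeta\ne1$, we have $\mathrm{Re}\frac1{1-\zeta}\ge\frac12$, with equality when $|\zeta|=1$. Therefore, away from $z=1$,
$$|F_\theta|=\mathrm e^{2\theta-\theta/\mu}\text{ on }\Gamma_\mu,\qquad|F_\theta|\le\mathrm e^{2\theta-\theta/\mu}\text{ inside }\Gamma_\mu.\tag{8}$$

**Proof.** Take $\theta=\ln(1/\delta)$. In the region between $\Gamma_\mu$ and $\Gamma_1$, the only possible pole of $z^d/(zF_\theta(z))$ is at zero, with residue $\mathbf 1[d=0]$. By (8), the function is bounded near $z=1$ within this region. Apply the residue theorem with a small disc around $1$ removed, and let that disc shrink. We obtain
$$\mathbf 1[d=0]=\frac1{2\pi\mathrm i}\oint_{\Gamma_1}\frac{z^d\,dz}{zF_\theta(z)}-\frac1{2\pi\mathrm i}\oint_{\Gamma_\mu}\frac{z^d\,dz}{zF_\theta(z)}.$$
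The first term has modulus at most $\mathrm e^{-\theta}=\delta$. On $\Gamma_\mu$, we have $z^d=\mathbf E\,\zeta^{\mathrm{Bin}(d,\mu)}$. Hence
$$f(c)=-\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{\Gamma_\mu}\frac{\zeta^c\,dz}{zF_\theta(z)}$$
has bias at most $\delta$. Since $|z|\ge1-2\mu\ge\mu$ on $\Gamma_\mu$, equation (8) also gives $|f|\le\mathrm e^{\theta/\mu}$. ◀

To evaluate $f(c)$ in our application, omit an arc of inverse-polynomial length around $z=1$. On the rest of the circle, the integrand and its derivative are bounded by $\mathrm{poly}(m,n,T)$. A Riemann sum with polynomially many terms then gives inverse-polynomial accuracy, using polylogarithmic space.

### A.3 Proof of Lemma 4.1

**Proof.** Let $a=1-1/M$, and let $\nu$ be the Taylor polynomial of degree $D$ of $F_\theta(az)$. Its coefficients are real, and $\nu_0=1$. By (8), $|F_\theta|\le\mathrm e^\theta$ in the unit disc. Cauchy's estimate bounds the $d$-th Taylor coefficient of $F_\theta(az)$ by $\mathrm e^\theta a^d$. On the closed unit disc, the truncation error is therefore at most
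$$\mathrm e^\theta M\mathrm e^{-D/M}\le\mathrm e^{2\theta-\theta M/2}\le\mathrm e^{2\theta-\theta/(2\mu)}.$$

For $|z|\le1$, the point $a(1-\mu'+\mu'z)$ lies inside $\Gamma_{\mu''}$, where $\mu''=1-a+a\mu'\le2\mu$. By (8), $|\nu(1-\mu'+\mu'z)|\le2\mathrm e^{2\theta-\theta/(2\mu)}$ on the unit disc. The same bound holds for each of its $D+1$ coefficients. Since $2(D+1)\le\mathrm e^\theta$, the lemma follows. ◀

### A.4 Proof of Lemma 4.5

**Proof.** Let $\phi(Z)=\sqrt{\Pi_Z}$, viewed as a Euclidean vector indexed by transcripts. For a matrix entry $u$, write $Z+u$ for $Z$ with that entry forced to one. Then $\Pi_{Z+u}$ is the law of the transcript conditioned on the noise bit of $u$ being one.

The noise bits are independent, so their mutual informations with the transcript sum to at most its entropy, which is at most $Rms$. The term for $u$ is at least
$$\xi\,\mathrm{KL}(\Pi_{Z+u}\,\|\,\Pi_Z)\ge\xi\,\|\phi(Z+u)-\phi(Z)\|^2.$$
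For an element $e$ and a bundle $B$, let $\mathcal E_{e,B}(Z)$ be the average of $\|\phi(Z+u)-\phi(Z)\|^2$ over their $\kappa$ entries. We have shown that, for every $Z$,
$$\sum_{e,B}\mathcal E_{e,B}(Z)\le\frac{Rms}{\xi\kappa}\le\frac{ms^{12}}\kappa.\tag{9}$$

Now fix everything except the pattern of $e$ in one slot $g$ of bundle $B$ at the given level. Let $Z_r$ be the configuration in which this pattern consists of the first $r$ of a sequence of uniform draws. The variance of $\phi$ over this pattern is at most its mean squared distance from $\phi(Z_0)$. By Cauchy–Schwarz,
$$\mathrm{Var}_{g,e}(\phi)\le\frac\gamma D\sum_{d=1}^Dd\sum_{r<d}\mathbf E\|\phi(Z_{r+1})-\phi(Z_r)\|^2\le\gamma D\sum_{r=0}^{D-1}\mathbf E\,\mathcal E_{e,B}(Z_r).$$
We have $Q(0)\ge1/2$ and $Q(r)=\gamma/D$ for $r\ge1$. Hence
$$\mathrm{Var}_{g,e}(\phi)\le D^2\,\mathbf E\big[(\gamma+\mathbf 1[\text{the pattern is nonempty}])\,\mathcal E_{e,B}(Z)\big].$$

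Let $W$ be the maximum, over pairs $(e,B)$, of the number of nonempty patterns of $e$ in the slots of $B$ at this level. It is a maximum of at most $m^2$ binomial variables, each of mean $J\gamma\le1$. An exponential moment bound gives $\mathbf EW\le2\ln m+2$, so $\mathbf E[J\gamma+W]\le2s$. Summing the last inequality and applying (9), we get
$$\sum_{g,e}\mathbf E\,\mathrm{Var}_{g,e}(\phi)\le D^2\cdot2s\cdot\frac{ms^{12}}\kappa=\frac{2ms^{23}}\kappa.$$

The patterns within a slot are independent. By the Efron–Stein inequality, resampling slot $g$ moves $\phi$ by an expected squared distance of at most $2\sum_e\mathbf E\,\mathrm{Var}_{g,e}(\phi)$. The level has at least $Jm/(2\kappa)$ slots, so
$$\mathbf E\|\phi(Z)-\phi(Z')\|^2\le8s^{23}/J\le s^{-40}.$$
Finally, $\mathrm{TV}(\Pi_Z,\Pi_{Z'})\le\|\phi(Z)-\phi(Z')\|$, and Jensen's inequality completes the proof. ◀
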